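# Aggregating Many Arrays With Their Own Intensity Curves: Minimax Rates and the Value of In-Slide Replications

Claude

*Autonomous unpublished manuscript*

In the aggregated semilinear in-slide model, $G$ genes are spotted $I$ times on each of $J$ arrays, and every array has its own intensity curve. Existing theory takes $G$ large, so that the curves can be estimated. We ask what in-slide replications contribute when the arrays are many and the curves are the nuisance parameters. We assume normal errors, curves with a bounded $s$th derivative, independent genes with bounded and overlapping intensity densities, $G>s$, and $J/\log G\to\infty$. The criterion is the minimax mean squared error for the gene effects, conditional on the intensities. The risk for known curves is attained asymptotically if and only if $J=o(G^{2s})$. Beyond this threshold, the rate depends on how far apart the intensities of the replicates are. For fixed $G$, independent or identical intensities give $J^{-2/3}$ up to logarithms, however smooth the curves. Replicates at a small, well-chosen spacing give $J^{-2r/(2r+1)}$ with $r=\min(s,2I-1)$, and no joint distribution of the replicates does better. For regularly separated replicates we find the rate at every spacing, up to a logarithmic factor. For fixed $G$, the limit of $2I-1$ usable derivatives persists without conditioning, even for polynomial curves, when the intensity distribution of each array is known only up to a bounded factor.

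KEY WORDS: Aggregation; Divided differences; Incidental parameters; In-slide replications; Minimax rate; Normalization; Partial consistency.

## 1. INTRODUCTION

The log ratios measured on a two-color microarray carry a bias that changes with the intensity of the spot and from one array to the next. Fan, Peng, and Huang (2005) removed it with the semilinear in-slide model (SLIM), which compares replicated spots of the same gene. They also extended the model so that several arrays share the gene effects. Without the print-tip terms, their aggregated model is
$$
Y_{gij}=\alpha_g+m_j(X_{gij})+\varepsilon_{gij},\qquad g\le G,\quad i\le I,\quad j\le J. \tag{1}
$$
Here $Y_{gij}$ and $X_{gij}$ are the log ratio and log intensity of the $i$th spot of gene $g$ on array $j$, $\alpha_g$ is the gene effect, and $m_j$ is the intensity curve of the array.

The theory of this model lets the number of genes grow. For fixed $J$, Fan et al. (2005) found a form of the partial consistency of Neyman and Scott (1948): the curves can be estimated although the gene effects cannot. Huang, Wang, and Zhang (2005) and Huang and Zhang (2005) studied least squares in the closely related two-way semilinear model with many genes. Kosorok and Ma (2007) let $J$ grow slowly and required normalization errors uniformly smaller than $J^{-1/2}$. In SLIM, replication is a tool for learning the curves. For that purpose nearly equal intensities are a defect, and Jiang, Fan, and Fan (2010) quantified the loss that they cause across arrays.

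A small panel of genes run on a large cohort is in the opposite situation. Each array brings a new unknown function and only $GI$ observations. What are in-slide replications worth then, and where on the intensity scale should they be placed? To our knowledge this question has not been asked.

A simple calculation suggests the answer. Fix $G$. If two genes happen to fall within $\delta$ of each other on an array, the difference of their log ratios estimates $\alpha_g-\alpha_{g'}$ with bias $O(\delta)$. About $J\delta$ arrays contain such a tie, so the mean squared error is $\delta^2+(J\delta)^{-1}$, at best $J^{-2/3}$. A third nearby spot would remove the slope of the curve, but it requires a second coincidence. Now suppose that each gene is printed twice, at intensities $\delta$ apart. A single coincidence brings four spots together. If they are equally spaced, then
$$
-Y_{g1j}+3Y_{g2j}-3Y_{g'1j}+Y_{g'2j}
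$$
has mean $2(\alpha_g-\alpha_{g'})+O(\delta^3)$ for a three times differentiable curve. The error becomes $\delta^6+(J\delta)^{-1}$, at best $J^{-6/7}$.

We show that this gain is the largest possible. The setting has normal errors, curves with a bounded $s$th derivative, and independent genes with bounded, overlapping intensity densities. Risk is conditional on the intensities, $G>s$, and $J\ge G^{2s}$. The best rate over all joint distributions of the replicates is then
$$
G^{-2s}\left(\frac{G^{2s}}{J}\right)^{2r/(2r+1)},\qquad r=\min(s,2I-1). \tag{2}
$$
Each further replicate therefore makes two more derivatives usable, until the smoothness is exhausted. The gain in the exponent disappears if the replicates have independent intensities, as in the original SLIM theory, and also if they have identical intensities. For regularly separated replicates we determine the risk at every spacing, up to a logarithmic factor.

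Several ingredients have precedents. Removing incidental parameters through near ties, at the cost of a slow rate, is familiar in panel data (Honoré and Kyriazidou 2000; Graham and Powell 2012). The closest technical work is that of Aronow and Lopatto (2026) on variance estimation with a single regression function. They corrected the difference of a close pair by interpolation from other points in the same cell, a construction that they report was also found by E. Dobriban. Their lower bound uses interpolating polynomials built from linear factors. We use both devices, and our Theorem 2, which serves as the baseline, rests on this near-tie mechanism. The main contributions are Theorems 3 and 4, in which spots arrive in clusters that share a gene effect.

Section 2 introduces the estimator and determines when normalization is free. Section 3 treats the placement of replicates, Section 4 gives examples, and Section 5 discusses limitations. Conditions and proofs are collected in the Appendix.

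## 2. LOCAL CONTRASTS AND THE COST OF NORMALIZATION

### 2.1 The Minimax Risk

For an integer $s\ge1$, let $\mathcal M_s$ be the class of functions whose $(s-1)$th derivative is Lipschitz with constant $L$. We write this as $|m^{(s)}|\le L$. A constant can be moved between the gene effects and the curves, so the target is $\mathbf H\boldsymbol\alpha$, where $\mathbf H=\mathbf I_G-\mathbf 1\mathbf 1^T/G$. With $\mathbf X$ denoting all of the intensities, define
$$
R=\inf_{\widehat{\boldsymbol\alpha}}\ \sup_{\boldsymbol\alpha\in\mathbb R^G,\ m_1,\ldots,m_J\in\mathcal M_s}
G^{-1}\mathrm E\big(\|\widehat{\boldsymbol\alpha}-\mathbf H\boldsymbol\alpha\|^2\,\big|\,\mathbf X\big).
$$
If the curves were known, the minimax risk would be $R_0=(1-1/G)\sigma^2/(IJ)$. Hence $R\ge R_0$.

Conditions 1–3 in the Appendix require the following. The errors are normal, $G\ge s+1$, and $J/\log G\to\infty$, with $G$ fixed or growing. Different genes and arrays have independent intensities, with densities bounded above by $C_0$. The density of the first spot of each gene is bounded below on $[0,1]$. These densities may differ between genes and arrays, and the dependence among the replicates of one gene is unrestricted.

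Write $A\lesssim_pB$ if $A/B=O_p(1)$, and $A\asymp_pB$ if this holds in both directions. Put $\lambda=J/G^{2s}$ and, when $\lambda\ge1$, $\ell=\log(e\lambda)$.

### 2.2 Local Contrast Estimator

For a set $S$ of $s+1$ distinct points, the divided difference
$$
f[S]=\sum_{x\in S}\frac{f(x)}{\prod_{y\in S\setminus\{x\}}(x-y)} \tag{3}
$$
annihilates polynomials of degree less than $s$. The estimator applies it to selected groups of spots.

*Step 1.* Cut $[0,1]$ into $N=\lceil2C_0G\rceil$ equal cells.

*Step 2.* On each array, examine the genes whose first spots fall in a given cell. If they form a prescribed pattern, select $s+1$ of their spots and let $\mathbf w$ be the vector of weights in (3), scaled to unit length. Otherwise discard the cell.

*Step 3.* Put $v_g=\sum_iw_{gi}$, and regress the contrasts $\mathbf w^T\mathbf Y_j$ on the vectors $\mathbf v$:
$$
\boldsymbol\Gamma=\sum_{j,\mathbf w}\mathbf v\mathbf v^T,\qquad
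\widehat{\boldsymbol\alpha}=\boldsymbol\Gamma^{+}\sum_{j,\mathbf w}\mathbf v\,\mathbf w^T\mathbf Y_j .
$$

The *basic pattern* with tolerance $t\in(0,1]$ consists of exactly $s+1$ first spots $z_0<\cdots<z_s$ with $\prod_{i=1}^sG(z_i-z_0)\le t$. A pattern that uses the replicates is given in Lemma A.5.

Step 3 applies to any contrasts that are orthonormal within each array and orthogonal to constants. Their errors are independent with variance $\sigma^2$. If $\boldsymbol\Gamma\succeq\gamma\mathbf H$, the usual bias and variance decomposition gives
$$
G^{-1}\mathrm E\big(\|\widehat{\boldsymbol\alpha}-\mathbf H\boldsymbol\alpha\|^2\,\big|\,\mathbf X\big)
\le\frac{\sigma^2}{G}\operatorname{tr}\boldsymbol\Gamma^{+}+\frac1{G\gamma}\sum_{j,\mathbf w}(\mathbf w^T\mathbf m_j)^2, \tag{4}
$$
where $\mathbf m_j$ lists the values of $m_j$ at the spots.

### 2.3 When Normalization Is Free

**Theorem 1.** Under conditions 1–3, $R/R_0\to1$ in probability if and only if $J=o(G^{2s})$. Moreover, $R\lesssim_pR_0$ if and only if $J=O(G^{2s})$.

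An individual curve cannot be estimated faster than $G^{-s/(2s+1)}$. An argument that needs every curve to accuracy $J^{-1/2}$ therefore stops near $J=G^{2s/(2s+1)}$. Theorem 1 goes much further, because the stochastic errors of normalization average out over arrays and only the bias accumulates. The threshold does not depend on the placement of the replicates. That placement matters beyond the threshold, which is the case considered from now on.

## 3. IN-SLIDE REPLICATIONS

### 3.1 Independent or Identical Intensities

**Theorem 2.** Under conditions 1–3 with $J\ge G^{2s}$,
$$
R\lesssim_pG^{-2s}(\lambda\ell^{s-1})^{-2/3}.
$$
The reverse inequality holds if $I=1$, if the replicates of each gene have independent intensities, or if they have identical intensities.

For fixed $G$ the order is $\{J(\log J)^{s-1}\}^{-2/3}$. In these designs each derivative beyond the first buys only a power of a logarithm, and replication changes only the constant.

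### 3.2 The Best Placement of Replicates

A *ladder with spacing* $\delta\in(0,1]$ is a design in which $X_{g1j}\in[0,1]$ and
$$
X_{gij}=X_{g1j}+\delta U_{gij},\qquad 0=U_{g1j}<U_{g2j}<\cdots<U_{gIj}\le1. \tag{5}
$$
The offset vectors are iid and independent of the first spots, and consecutive offsets differ by at least a fixed $\epsilon_0>0$. Deterministic offsets are allowed, as in an idealized dilution series. Jiang et al. (2010) used a similar model for intensities across arrays.

**Theorem 3.** Assume conditions 1–3, $I\ge2$, and $J\ge G^{2s}$, and let $r=\min(s,2I-1)$.

(a) For every joint distribution of the replicates allowed by condition 3,
$$
R\gtrsim_pG^{-2s}\lambda^{-2r/(2r+1)}.
$$

(b) For any ladder with $\delta=G^{-1}\lambda^{-1/(2r+1)}$,
$$
R\asymp_pG^{-2s}\lambda^{-2r/(2r+1)}.
$$

Part (a) covers unequal, random, gene-specific, and multiscale offsets. None of them improves on a single ladder. The number $2I-1$ is the highest order of a divided difference on the spots of two genes. A third gene can raise the order by $I$, but the second coincidence that this requires costs more than it returns.

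### 3.3 The Risk at Every Spacing

For a ladder, put $\eta=\min(G\delta,1)$. This is the spacing relative to the typical distance between genes. Define
$$
r_0=0,\qquad r_n=\min\{s,(n+1)I-1\}\quad(n\ge1),\qquad \Lambda(\theta)=\max_{n\ge0}(\theta r_n-n).
$$
Thus $r_n$ is the order available from $n+1$ genes, and $r_1=r$.

**Theorem 4.** Assume conditions 1–3, $I\ge2$, $J\ge G^{2s}$, and a ladder whose spacing may depend on $G$ and $J$. Let
$$
\varrho=\min\left\{\lambda^{-2/3},\frac1{\lambda\eta}\right\}
+\max_{0\le\theta\le1}\left\{\frac{\eta^{\Lambda(\theta)}}{\lambda}\right\}^{2/(2+\theta)}. \tag{6}
$$
Then $G^{-2s}\varrho\,\ell^{-s}\lesssim_pR\lesssim_pG^{-2s}\varrho$.

The first term of (6) is the cost of a ladder that is too short: few pairs of genes come close enough to use it. The second is the cost of a ladder that is too long: its contrasts are biased unless further coincidences occur. The maximum is attained at a break point of $\Lambda$ or at $\theta=1$. When $s\le2I-1$,
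$$
\varrho\asymp\min\{\lambda^{-2/3},(\lambda\eta)^{-1}\}+(\eta^{s-1}/\lambda)^{2/3}.
$$
For $s\ge2$, every spacing $\eta=\lambda^{-a}$ with $0<a<1/3$ improves the exponent of Theorem 2. Exact tuning is needed only to reach the optimum.

### 3.4 Unconditional Risk

Conditioning allows the curve of an array to be related to its intensities. This is natural, because the same scan produces both. Some such relation is also necessary for our lower bounds. If all genes have the same intensity distribution and the curves are fixed and bounded, centered gene means are root-$J$ consistent unconditionally. The next result shows that slight uncertainty about the design restores the limits found above.

Let $P_j$ be a law for the intensities on array $j$ that satisfies condition 3, and fix $M>1$. Consider independent arrays whose intensity laws $Q_j$ are unknown, with $M^{-1}\le dQ_j/dP_j\le M$. Let the $m_j$ be nonrandom polynomials of degree less than $GI$ with coefficients in $[-L,L]$.

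**Theorem 5.** Assume condition 2, and fix $G\ge2$ and $I$. Put $\rho=1$ if all spots are independent under each $P_j$, and $\rho=2I-1$ otherwise. Then, with the supremum over $\boldsymbol\alpha$ and all such $Q_j$ and $m_j$,
$$
\liminf_{J\to\infty}\ \inf_{\widehat{\boldsymbol\alpha}}\ \sup\
\mathrm P\left\{\|\widehat{\boldsymbol\alpha}-\mathbf H\boldsymbol\alpha\|\ge\tfrac12J^{-\rho/(2\rho+1)}(\log J)^{-GI}\right\}\ge\tfrac12 .
$$
Error $O_p(J^{-1/3})$ is always attainable. Error $O_p(J^{-(2I-1)/(4I-1)})$ is attainable if $I\ge2$ and the $P_j$ are ladders with $\delta=J^{-1/(4I-1)}$.

## 4. EXAMPLES

*Example 1.* Take $s=2$ and $I=2$, the smoothness and replication in Fan et al. (2005), and fix $G\ge3$. Table 1 lists the rates. The best spacing is $\delta=J^{-1/5}$, where the order is exactly $J^{-4/5}$. A third replicate does not improve this order.

*Table 1. Order of the Minimax Risk for $s=I=2$ and Fixed $G$ (Ladder Rows up to Logarithms)*

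| Intensities of the replicates | Order of $R$ |
|---|---|
| Independent or identical | $(J\log J)^{-2/3}$ |
| Ladder, $\delta\le J^{-1/3}$ | $J^{-2/3}$ |
| Ladder, $J^{-1/3}\le\delta\le J^{-1/5}$ | $(J\delta)^{-1}$ |
| Ladder, $J^{-1/5}\le\delta\le1$ | $(\delta/J)^{2/3}$ |

*Example 2.* Take $s=5$, $I=2$, and fixed $G\ge6$, so that $\Lambda(\theta)=\max(0,3\theta-1,5\theta-2)$. As $\delta$ increases through $J^{-1/3}$, $J^{-1/7}$, and $J^{-1/12}$, the risk is successively
$$
J^{-2/3},\qquad (J\delta)^{-1},\qquad \delta^{2/5}J^{-4/5},\qquad \delta^2J^{-2/3},
$$
up to logarithms. The last two regimes use three neighboring genes. The best order is $J^{-6/7}$ with duplicates and $J^{-10/11}$ with triplicates.

## 5. DISCUSSION

When the arrays are many, the value of a replicate depends on where it lies. Spots of one gene that are close, but not identical, in intensity allow a chance tie between two genes to be corrected to high order. The number of replicates determines how high.

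The new regime concerns small panels. Ignoring constants, the threshold for $s=2$ is about $10^8$ arrays for the 111 duplicated genes of Fan et al. (2005), and $10^4$ arrays for 10 genes. For experiments of the first kind, Theorem 1 is the relevant result.

The analysis has several limits. It assumes overlapping intensity distributions and omits print-tip effects. The estimator is tuned with knowledge of $s$, and spot-to-spot noise will limit how short a ladder can be made. Theorems 4 and 5 leave logarithmic gaps, whereas Theorems 1–3 do not. Normality is used only for the lower bounds.

## APPENDIX: PROOFS

We use the following conditions.

1. The integers $s,I\ge1$ and the constants $L,\sigma>0$ are fixed. The number $G\ge s+1$ may depend on $J$, and $J/\log G\to\infty$.
2. The errors are independent $\mathrm N(0,\sigma^2)$ variables, independent of $\mathbf X$.
3. The vectors $(X_{g1j},\ldots,X_{gIj})$ are independent over $g$ and $j$. Every $X_{gij}$ lies in $[0,2]$ and has a density bounded by $C_0$. The density of $X_{g1j}$ is at least $c_0>0$ on $[0,1]$. The laws may change with $g,j,G$, and $J$.

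The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities above and on $\epsilon_0$. Until the proof of Theorem 5, **all intensities are multiplied by $G$**. Each then has density at most $C_0/G$, the curves satisfy $|m^{(s)}|\le LG^{-s}$, and the cells have length $h=G/N\in[c,1]$.

On a given array, spots of different genes are almost surely distinct. Let $1_g$ be the indicator of the spots of gene $g$, and put
$$
W_g=\max_S|1_g[S]|,
$$
where $S$ ranges over the sets of $s+1$ distinct intensities on that array. We also use the elementary formula
$$
\operatorname{vol}\Big\{a\in(0,1)^p:\prod_i a_i\le t\Big\}
=t\sum_{i=0}^{p-1}\frac{\log^i(1/t)}{i!}\asymp t\log^{p-1}(e/t),\qquad 0<t\le1. \tag{A.1}
$$

**Lemma A.1.**

(a) If $|m^{(s)}|\le L$, then $|m[S]|\le L/s!$. Conversely, any function $f$ on a finite set of at least $s+1$ real numbers has an extension $F$ with $|F^{(s)}|\le K_s\max_S|f[S]|$, where $K_s$ depends only on $s$.

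(b) Split $S$ into nonempty sets $A$ and $B$, each ordered in any way. Then
$$
1_A[S]=(-1)^{|A|-1}\sum_{\mathcal P}\prod_{(x,y)\in\mathcal P}\frac1{x-y}.
$$
The sum is over paths $\mathcal P$ in $A\times B$ from the first pair to the last that advance one coordinate by one place at each step. There are at most $2^s$ paths, and each visits $s$ pairs.

*Proof.* The first assertion in (a) is standard. The second is the theorem of Favard (1940); see de Boor (1975). For (b), formula (3) shows that $1_A[S]$ is the divided difference on $A$ of $\prod_{y\in B}(\,\cdot-y)^{-1}$. Apply the Leibniz rule for divided differences (de Boor 2005), together with
$$
(\,\cdot-y)^{-1}[x_a,\ldots,x_b]=(-1)^{b-a}\prod_{i=a}^b(x_i-y)^{-1}. \qquad\square
$$

**Lemma A.2.** Let $t>0$. Suppose that $\mathbf u_{gj}$ are vectors indexed by the spots of array $j$, depending only on $\mathbf X$, with two properties.

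(i) For every $j$ and all signs $\omega_g$, the vector $\sum_g\omega_g\mathbf u_{gj}$ lists the values of a function whose $s$th derivative is bounded by $C_1/t$.

(ii) $\mathrm E\|\mathbf u_{gj}-1_g\|^2\le\iota$ for all $g$ and $j$.

Then, with constants that also depend on $C_1$,
$$
\mathrm P(R\ge R_0+ct^2G^{-2s})\ge1-C\iota(1+\lambda t^2), \tag{A.2}
$$
$$
\mathrm P(R\ge ct^2G^{-2s})\ge1-C\iota\lambda t^2. \tag{A.3}
$$
In particular, both hold with $\iota=I\max_{g,j}\mathrm P(W_g>1/t)$.

*Proof.* Put $\Delta=LG^{-s}t/C_1$ and $D_g=\sum_j\|\mathbf u_{gj}-1_g\|^2$. By Markov's inequality, outside an event of probability $C\iota(1+\lambda t^2)$, at least half of the genes satisfy
$$
D_g\le\min(\sigma^2/\Delta^2,\ IJ/64). \tag{A.4}
$$
Fix such a design. We use a hypercube argument of Assouad's type.

Let the $\omega_g$ be independent uniform signs, and choose $m_j$ with values $\Delta\sum_g\omega_g\mathbf u_{gj}$. Let $\bar m_g(\boldsymbol\omega)$ be the average of these values over the $IJ$ spots of gene $g$. Independently draw $\boldsymbol\xi\sim\mathrm N(\mathbf 0,a^2\mathbf I_G)$, and set $\boldsymbol\alpha=\boldsymbol\xi-\bar{\mathbf m}(\boldsymbol\omega)$.

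The gene means of the responses depend only on $\boldsymbol\xi$, and the deviations from these means depend only on $\boldsymbol\omega$. The two have independent errors, so the posterior is a product. The Bayes risk for $\mathbf H\boldsymbol\alpha$ is therefore the sum of those for $\mathbf H\boldsymbol\xi$ and $\mathbf H\bar{\mathbf m}(\boldsymbol\omega)$. After division by $G$, the first tends to $R_0$ as $a\to\infty$.

For the second, take a gene satisfying (A.4) and reveal all other signs. Subtracting gene means removes $1_g$, so the two possible mean vectors of the deviations are at distance at most $2\Delta D_g^{1/2}\le2\sigma$. Hence $\omega_g$ has Bayes squared error at least $c$. Its coefficient in the $g$th coordinate of $\mathbf H\bar{\mathbf m}$ is at least
$$
\Delta\{1-1/G-(D_g/IJ)^{1/2}\}\ge3\Delta/8.
$$
Summing over these genes proves (A.2).

If $\lambda t^2\ge1$, then (A.3) follows from (A.2). Otherwise $t^2G^{-2s}<1/J$, and (A.3) follows from $R\ge R_0$.

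For the last assertion, take $\mathbf u_{gj}=1_g$ if $W_g\le1/t$ on array $j$, and $\mathbf u_{gj}=\mathbf 0$ otherwise. A set $S$ meets at most $s+1$ genes, so Lemma A.1(a) gives (i) with $C_1=(s+1)K_s$. $\square$

**Lemma A.3.** Assume condition 3 and let $0<t\le1$.

(a) $\mathrm P(W_g>1/t)\le Ct^{1/s}$. If $I\ge2$, then also $\mathrm P(W_g>1/t)\le Ct^{1/r}$.

(b) Among at most $IG$ independent points with densities bounded by $C_0/G$, let $d_1\le\cdots\le d_s$ be the smallest distances from a given point to the others, truncated at 1. Then $T=d_1\cdots d_s$ satisfies
$$
\mathrm P(T\le t)\le Ct\log^{s-1}(e/t).
$$
If the replicates are independent or identical, the same bound holds for $\mathrm P(W_g>1/t)$.

(c) For a ladder and every $\theta\in[0,1]$,
$$
\mathrm P(W_g>1/t)\le Ct^\theta\eta^{-\Lambda(\theta)}\log^s(e/t).
$$

*Proof.* We may assume that $t$ is smaller than any given constant. Let $a_{g'}$ be the distance between the sets of spots of $g$ and $g'$, truncated at 1. Given the spots of $g$, these variables are independent, and their laws on $(0,1)$ have densities at most $C/G$.

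(a) Let $A$ be the part of $S$ belonging to $g$, and let $B=S\setminus A$. If either set is empty, then $1_g[S]=0$. Otherwise let $g_1,\ldots,g_p$ be the genes in $B$, with $g_1$ nearest to $g$, and let $n_l$ be their numbers of points. Each path in Lemma A.1(b) has one factor for every point of $B$ and $|A|-1$ further factors. Therefore
$$
|1_g[S]|\le2^s\prod_{l=1}^pa_{g_l}^{-f_l},\qquad f_1=n_1+|A|-1,\quad f_l=n_l\ \ (l\ge2). \tag{A.5}
$$
Here $f_1\le2I-1$, $f_l\le I$ for $l\ge2$, and $\sum f_l=s$.

Drop the genes with $a_{g_l}=1$ and take a union bound over the at most $G^p$ choices of the others. It suffices to bound the volume of
$$
\Big\{a\in(0,1)^p:\prod_la_l^{f_l}<Ct\Big\}
$$
for finitely many vectors $f$, now with $\sum f_l\le s$. On this set $\min_la_l<(Ct)^{1/s}$, which gives the first bound. It also gives the second when $r=s$.

If $I\ge2$ and $r=2I-1<s$, then on the same set
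$$
a_1<(Ct)^{1/r}\prod_{l\ge2}a_l^{-I/r}.
$$
The right side is integrable because $I<r$, and this gives the second bound.

(b) If $T\le t<1$, then for some $1\le p\le s$ there are $p$ points within distance 1 whose distances have product at most $t$. A union bound and (A.1) give the first claim. By (3), $W_g$ is at most the sum of $1/T$ over the distinct spots of $g$, which gives the second.

(c) Put $\psi(a,f)=a\max(a,\eta)^{f-1}$. We first sharpen (A.5) to
$$
|1_g[S]|\le C\prod_l\psi(a_{g_l},f_l)^{-1}. \tag{A.6}
$$
If $a_{g_1}\ge\eta$, this is (A.5). Otherwise use (3). Each $x\in A$ is at distance at least $\epsilon_0\eta$ from the other points of $A$. It is at distance at least $a_{g_l}$ from all spots of $g_l$, and at least $\epsilon_0\eta/2$ from all but one of them. Multiplying these bounds proves (A.6).

As in (a), it remains to bound the volume of $\{\prod_l\psi(a_l,f_l)<Ct\}$. The part where some $a_l<t$ has volume at most $st$. For $0<a<1$ and $0\le\theta\le1$, considering $a\le\eta$ and $a>\eta$ separately gives
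$$
a\,\psi(a,f)^{-\theta}\le\eta^{-(f\theta-1)_+}.
$$
By Markov's inequality, the remaining part has volume at most
$$
(Ct)^\theta\prod_l\int_t^1\psi(a,f_l)^{-\theta}\,da
\le Ct^\theta\eta^{-\sum_l(f_l\theta-1)_+}\log^s(e/t).
$$
Any $n$ of the $f_l$ sum to at most $r_n$. Hence $\sum_l(f_l\theta-1)_+\le\Lambda(\theta)$. $\square$

**Lemma A.4.** Consider a pattern that involves exactly $q+1\le G$ genes, with $q\le s$, and treats their labels symmetrically. It may depend on the first spots and, in a ladder, on the offsets. Let $\pi$ be its probability when $q+1$ first spots are independent and uniform on a cell. Suppose that each contrast satisfies $\|\mathbf v\|\ge c$ and $|\mathbf w^T\mathbf m_j|\le CtG^{-s}$.

If $J\pi/\log G\to\infty$, then $\boldsymbol\Gamma\succeq cJ\pi\mathbf H$ with probability tending to 1, and
$$
R\lesssim_pG^{-2s}\{(\lambda\pi)^{-1}+t^2\}. \tag{A.7}
$$
For the basic pattern, the assumptions on the contrasts hold and $\pi\asymp t\log^{s-1}(e/t)$.

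*Proof.* Fix a cell and a set of $q+1$ genes. The first spots of all other genes miss the cell with probability at least $1/2$. By condition 3, the law of the first spots of the chosen genes, restricted to the cell, lies between constant multiples of $N^{-q-1}$ times the uniform law. The expected number of contrasts on an array is thus at most $CG\pi$.

Let $\boldsymbol\Gamma_j$ be the contribution of array $j$ to $\boldsymbol\Gamma$. The same comparison gives
$$
\mathrm E\boldsymbol\Gamma_j\succeq cN^{-q}\sum\mathrm E_{\rm unif}\,\mathbf v\mathbf v^T,
$$
where the sum is over sets of $q+1$ genes and $\mathbf v=\mathbf 0$ when the pattern fails. This sum is invariant under permutations of the genes and annihilates $\mathbf 1$, so it is a multiple of $\mathbf H$. Its trace is at least $c\binom G{q+1}\pi$. Hence $\mathrm E\boldsymbol\Gamma_j\succeq c\pi\mathbf H$.

The contrasts on one array have disjoint supports, so $\boldsymbol\Gamma_j\preceq I\mathbf H$. We use the matrix Chernoff inequality (Tropp 2012, thm. 1.1). It states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $I$, whose mean has smallest eigenvalue $\mu$, has smallest eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8I)}$. Applying it on the range of $\mathbf H$ gives the first claim. The total number of contrasts is $O_p(JG\pi)$, so (4) gives (A.7).

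For the basic pattern, $\|\mathbf v\|=1$. The unscaled weight at $z_0$ has modulus at least $1/t$, so Lemma A.1(a) gives the bias bound. The order of $\pi$ follows from (A.1). $\square$

### Proof of Theorem 1

If $\lambda=O(1)$, the basic pattern with $t=1$ gives $R\lesssim_pJ^{-1}+G^{-2s}=O(R_0)$.

If $\lambda\to\infty$ along a subsequence, apply (A.3) and Lemma A.3(a) with $t=\kappa\lambda^{-s/(2s+1)}$ and small $\kappa$. This gives $R/R_0\gtrsim_p\lambda^{1/(2s+1)}$, which proves the second assertion.

If $\lambda$ is bounded away from 0 along a subsequence, take $t=\kappa\min(1,\lambda^{-1/2})$ in (A.2). For a small fixed $\kappa$, we obtain $R-R_0\ge c\kappa^2\min(\lambda,1)/J$ with probability at least $1/2$. Thus $R/R_0$ does not converge to 1.

Finally, let $\lambda\to0$, and choose $K$ with $J^{1/(2s)}=o(K)$ and $K=o(G)$. Partition $[0,2G]$ into $O(K)$ intervals of length $O(G/K)$, so that each cell lies in one interval. On each array, take as contrasts an orthonormal basis for the vectors orthogonal to all piecewise polynomials of degree less than $s$.

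This space contains the contrasts of the basic pattern with $t=1$. With probability tending to 1, therefore,
$$
cJ\mathbf H\preceq\boldsymbol\Gamma\preceq IJ\mathbf H.
$$
The piecewise polynomials span $O(K)$ dimensions, so $\operatorname{tr}\boldsymbol\Gamma\ge IJ(G-CK)$. Each of the $G-1$ positive eigenvalues $\mu$ satisfies
$$
\frac1\mu\le\frac1{IJ}+\frac{IJ-\mu}{cIJ^2}.
$$
Summing gives $\operatorname{tr}\boldsymbol\Gamma^+\le(G-1)/(IJ)+CK/J$. Taylor's theorem gives $\sum_{j,\mathbf w}(\mathbf w^T\mathbf m_j)^2\le CJGK^{-2s}$. By (4),
$$
R\le R_0+C\{K/(GJ)+K^{-2s}\}=R_0\{1+o(1)\}. \qquad\square
$$

### Proof of Theorem 2

Put $t_0=(\lambda\ell^{s-1})^{-1/3}$. The basic pattern with $t=t_0$ has $\pi\asymp t_0\ell^{s-1}$. Then $J\pi\ge cG^{2s}\lambda^{2/3}\ge cJ^{2/3}$, which dominates $\log G$ because $J\ge G^{2s}$. The upper bound follows from (A.7).

For the lower bound, take $t=\kappa t_0$ in (A.3) and use Lemma A.3(b). The exceptional probability is at most $C\kappa^3\log^{s-1}(e/\kappa)$, which tends to 0 with $\kappa$. $\square$

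For the remaining proofs, let $q$ be the smallest $n$ with $r_n=s$, and put $e_l=r_l-r_{l-1}$ for $l\le q$. Then $r=e_1\ge e_2\ge\cdots\ge e_q\ge1$, and $e_l\le I$ for $l\ge2$.

**Lemma A.5.** Consider a ladder with $\eta\le\eta_0=4^{-s-2}h$. For any
$$
0<b_1\le\eta\le b_2\le\cdots\le b_q\le1,
$$
there is a pattern of $q+1$ genes whose contrasts satisfy the assumptions of Lemma A.4 with
$$
t=b_1\eta^{r-1}\prod_{l=2}^qb_l^{e_l},\qquad \pi\asymp\prod_{l=1}^qb_l .
$$

*Proof.* Replacing $b_l$ by $\min(b_l,\eta_0)$ changes $t$ and $\pi$ by bounded factors, so assume that $b_q\le\eta_0$. Number the genes $0,\ldots,q$ from left to right. Require the first spot of gene 0 to lie in the left half of the cell, and let $z$ be its last spot. Require the first spot of gene 1 to lie in $z+[b_1/2,b_1]$, and that of gene $l\ge2$ to lie in $z+[4^lb_l,2\cdot4^lb_l]$.

These intervals lie in the cell, so $\pi\asymp\prod b_l$. The genes do not interlace. For $l\ge2$, the distance from a spot of gene $l$ to a spot of any earlier gene is of order $b_l$.

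Let $A$ consist of the last $\lceil(r+1)/2\rceil$ spots of gene 0. Let $B$ consist of the first $\lfloor(r+1)/2\rfloor$ spots of gene 1 and the first $e_l$ spots of each gene $l\ge2$. This is possible because $r\le2I-1$, and $S=A\cup B$ has $s+1$ points.

We claim that every weight in (3) has modulus at most $C/t$. For a point of gene 0 or 1, the distances to the other $r$ selected points of these two genes have product at least $cb_1\eta^{r-1}$. Its distance to gene $l\ge2$ is at least $cb_l$, so the claim holds there. For a point of gene $l\ge2$, the product of all distances is at least
$$
c\,\eta^{e_l-1}b_l^{r+1}\prod_{l'\ge2,\ l'\ne l}b_{l'}^{e_{l'}}.
$$
This is at least $ct$, because $b_l\ge\eta\ge b_1$ and $e_l\le r$.

Next, $A$ lies to the left of $B$, so all terms in Lemma A.1(b) have the same sign. Order $A$ to begin with $z$, and order $B$ to begin with the first spot of gene 1. Consider the path that runs through $A$ first and then through $B$. Its distances have product at most $Ct$. Therefore $|1_A[S]|\ge c/t$.

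The unscaled weight vector thus has length of order $1/t$. After scaling, the coordinate of $\mathbf v$ for gene 0 has modulus at least $c$, and $|\mathbf w^T\mathbf m_j|\le CtG^{-s}$ by Lemma A.1(a). $\square$

### Proof of Theorem 4

Write $\varrho=t_1^2+t_2^2$, where $t_1^2$ and $t_2^2$ are the two terms in (6). Both $t_1$ and $t_2$ lie in $[\lambda^{-1/2},\lambda^{-1/3}]$. Moreover,
$$
\lambda t_2^{2+\theta}\eta^{-\Lambda(\theta)}\ge1\quad\text{for all }\theta\in[0,1], \tag{A.8}
$$
with equality at a maximizing $\theta$.

*Upper bound.* If $\eta>\eta_0$ or $\eta<\lambda^{-1/3}$, then $\varrho\ge c\lambda^{-2/3}$, and Theorem 2 suffices. Assume that neither holds, so that $t_1^2=(\lambda\eta)^{-1}$.

In Lemma A.5, start from $b_1=\eta$ and $b_2=\cdots=b_q=1$. This gives $t=\eta^r$ and $\pi\asymp\eta$. If $t_2\ge\eta^r$, use this pattern. Then (A.7) gives $R\lesssim_pG^{-2s}\varrho$.

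Otherwise lower $b_2$ continuously to $\eta$, then $b_3$, and so on, and finally lower $b_1$ toward 0. Stop when $t=t_2$. While $b_l$ is being lowered for $l\ge2$, we have
$$
\prod_{l'}b_{l'}=\eta^{l-1}b_l=t^\theta\eta^{-\{\theta r_{l-1}-(l-1)\}},\qquad\theta=1/e_l.
$$
The expression in braces equals $\Lambda(\theta)$, because the $e_l$ are nonincreasing. While $b_1$ is being lowered, the product is $t\eta^{-(s-q)}=t\eta^{-\Lambda(1)}$. In either case (A.8) gives $\lambda\pi\ge ct_2^{-2}$, and (A.7) gives $R\lesssim_pG^{-2s}t_2^2$.

For every pattern used here, $\lambda\pi\ge c\lambda^{2/3}$. Hence $J\pi\ge cJ^{2/3}$, as Lemma A.4 requires.

*Lower bound, second term.* Take a maximizing $\theta$ and $t=\kappa t_2\ell^{-s/2}$. Then $\log(e/t)\le C\ell\log(e/\kappa)$. By Lemma A.3(c) and equality in (A.8),
$$
\iota\lambda t^2\le C\kappa^2\log^s(e/\kappa).
$$
Thus (A.3) gives $R\gtrsim_pG^{-2s}t_2^2\ell^{-s}$.

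*Lower bound, first term.* If $\eta\ge1/2$, then $G^{-2s}t_1^2\le2/J$, and $R\ge R_0$ suffices. Let $\eta<1/2$, so that every spot is within $\eta$ of the first spot of its gene.

Fix an array and a gene $g$ with first spot $z$. Define $d_1,\ldots,d_s$ and $T$ as in Lemma A.3(b), using first spots only, and let $z_{(i)}$ be the neighbor corresponding to $d_i<1$. Take a smooth function $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and put
$$
\phi_g(x)=\chi\Big(\frac{x-z}{d_s}\Big)\prod_{i<s:\ d_i<1}\frac{x-z_{(i)}}{z-z_{(i)}} .
$$
This function equals 1 at $z$ and vanishes at all other first spots. The substitution $x=z+d_sy$ shows that $|\phi_g^{(p)}|\le Cd_s^{s-p}/T$ for $1\le p\le s$. In particular, its first and $s$th derivatives are bounded by $C/T$.

If $x$ is in the support of $\phi_g$, fewer than $s$ first spots lie strictly between $x$ and $z$. Hence every $x$ lies in at most $2s+1$ of the supports.

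Put $t=\kappa t_1\ell^{-s/2}$ with $\kappa\le1$, and $\tau=\max(t,2\eta)$. Let $\mathbf u_{gj}$ list the values of $\phi_g$ if $T\ge\tau$, and let it be $\mathbf 0$ otherwise. Property (i) of Lemma A.2 then holds.

When $T\ge\tau$ we have $d_s\ge2\eta$. The support of $\phi_g$ therefore meets the spots of at most $s$ genes, and at each of those spots $|\phi_g-1_g|\le C\eta/T$. Lemma A.3(b), summed over dyadic ranges of $T$, gives
$$
\mathrm E\|\mathbf u_{gj}-1_g\|^2
\le I\,\mathrm P(T<\tau)+C\eta^2\,\mathrm E(T^{-2};\,T\ge\tau)
\le C\tau\log^{s-1}(e/t).
$$
By the definition of $t_1$, $\lambda t^2\tau\le2\kappa^2\ell^{-s}$. The exceptional probability in (A.3) is thus at most $C\kappa^2\log^{s-1}(e/\kappa)$, and $R\gtrsim_pG^{-2s}t_1^2\ell^{-s}$. $\square$

### Proof of Theorem 3

For (a), take $t=\kappa\lambda^{-r/(2r+1)}$ in (A.3). By Lemma A.3(a), the exceptional probability is at most $C\kappa^{2+1/r}$.

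For (b), we have $\eta=\lambda^{-1/(2r+1)}$. The first term of (6) is at most $(\lambda\eta)^{-1}=\lambda^{-2r/(2r+1)}$. The second has the same bound, because $\Lambda(\theta)\ge r\theta-1$. The upper bound in Theorem 4 now matches (a). $\square$

### Proof of Theorem 5

We return to the original intensity scale and allow constants to depend on $G$ and $M$. The idea of making the design law depend on a randomly drawn curve goes back at least to Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009).

For the intensities $X$ of one array, let $\mathbf c(X)\in\mathbb R^{GI}$ be the coefficient vector of the polynomial of least degree that interpolates the indicator of gene 1. By Newton's formula, $\|\mathbf c(X)\|_1$ is at most a constant times the largest divided difference of this indicator, over all orders less than $GI$. Lemma A.3 does not use $G\ge s+1$, so it applies to each order. It gives
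$$
P_j\{\|\mathbf c(X)\|_1>1/t\}\le Ct^{1/\rho}\log^{GI}(e/t). \tag{A.9}
$$

Put $\Delta=J^{-\rho/(2\rho+1)}(\log J)^{-GI}$ and $\tau=L/(3\log J)$. Let $\widetilde{\mathbf c}=\mathbf c$ if $\Delta\|\mathbf c\|_1\le(\tau/2)\log M$, and $\widetilde{\mathbf c}=\mathbf 0$ otherwise.

Under the two hypotheses, set $\boldsymbol\alpha=\pm\Delta(1,0,\ldots,0)^T$. Independently for each array, draw $X\sim P_j$ and a vector $\boldsymbol\zeta$ of independent Laplace variables with scale $\tau$. Give $m_j$ the coefficient vector
$$
\mathbf b=\boldsymbol\zeta\mp\Delta\widetilde{\mathbf c}(X).
$$

The shift changes the Laplace density by a factor between $M^{-1/2}$ and $M^{1/2}$. The conditional law $Q_j$ of $X$ given $\mathbf b$ therefore satisfies $M^{-1}\le dQ_j/dP_j\le M$. The same data arise by first drawing the pairs $(m_j,Q_j)$ and then sampling the intensities from $Q_j$. Each hypothesis is thus a prior on fixed curves and design laws. The probability that some coefficient leaves $[-L,L]$ is at most $CJe^{-L/\tau}=O(J^{-2})$.

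The pairs $(X,\boldsymbol\zeta)$ have the same law under both hypotheses. Given these pairs, the mean responses differ only at gene 1 on arrays where $\widetilde{\mathbf c}\ne\mathbf c$, and there they differ by $2\Delta$. By (A.9), the Kullback–Leibler divergence between the two laws of the data is at most
$$
CJ\Delta^2(\Delta\log J)^{1/\rho}(\log J)^{GI}\longrightarrow0.
$$
The two values of $\mathbf H\boldsymbol\alpha$ are at distance at least $\sqrt2\,\Delta$. The lower bound follows by the usual reduction to testing.

For the upper bounds, every derivative of the admissible polynomials is uniformly bounded on $[0,2]$. Replacing $P_j$ by $Q_j$ changes the expected matrices and counts in Lemma A.4 by a factor of at most $M$. Use the basic pattern with $s=1$ and $t=J^{-1/3}$ for the first claim. Use Lemma A.5 with $s=2I-1$ and $b_1=\eta$ for the second. Both patterns involve only two genes. $\square$
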